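# THE COST OF EXACT BATCH DECISIONS WITHOUT REPEATED TYPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact evaluator buys evidence about $N$ independent items until the category of their total count is logically determined. Anonymous (2026) predicts the optimal fee from a library of local policies, up to losses for representation, supply and threshold geometry. Each loss can be as large as the saving itself. We replace the library by a linear program over the actual items, and the three losses by one curvature term. Under uniform local bounds, no two items need be alike. In the critical regime, where the saving is at most of order $\sqrt N$, our prediction has error $O(1)$ for one threshold and bounded local menus. The error is $O(\log N)$ for one threshold and arbitrary menus, and $O(N^{1/4})$ for arbitrary thresholds. The last two orders are attained.

## 1 INTRODUCTION

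A release gate asks whether enough programs in a batch pass their tests. Once the answer is forced, the remaining tests can be skipped. Cheap partial checks help decide which tests those should be.

Anonymous (2026, Theorem 1) quantified this saving. Write $V_0$ for the fee of full evaluation and $C_N^*$ for the optimal exact fee. That theorem selects a library of policies on a few repeated item types, computes a saving $S_{0,N}$ as if copies were unlimited, and proves

$$V_0-S_{0,N}-\mathfrak D_N-O(\zeta_N)\le C_N^*\le V_0-S_{0,N}+\mathcal L_N+O(1+\zeta_N).\tag{1}$$

Here $\mathfrak D_N$ charges omitted policies and $\mathcal L_N$ charges missing copies. The geometric loss is $\zeta_N=\min\{w_\Gamma,\mathfrak p_NH_\Gamma\}$, where $w_\Gamma$ is the largest internal category width, $H_\Gamma$ the threshold span, and $\mathfrak p_N$ the largest point mass of the count.

Programs in a real batch differ in pass probability and test fee. When all items differ, $\mathcal L_N=S_{0,N}$, and (1) certifies no saving. Even with two types, its prediction can be wrong by order $\sqrt N$ (Appendix C.4 there). We therefore ask: *can the optimal fee of a fully heterogeneous batch be predicted to bounded error?*

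Our first result bounds the error of a finite-supply prediction by its curvature, for any thresholds. Our second makes the error bounded. Our third shows that the remaining growth rates are necessary for this prediction. In the critical regime, the worst-case errors compare as follows.

| Setting | Error allowed by (1) | This paper |
|---|---|---|
| One threshold, arbitrary items, bounded menus | order $\sqrt N$ or more | $O(1)$ |
| One threshold, arbitrary items and menus | order $\sqrt N$ or more | $\Theta(\log N)$ |
| Any thresholds, arbitrary items and menus | order $\sqrt N$ or more | $\Theta(N^{1/4})$ |
| Any thresholds, a fixed exact library in ample supply | up to order $\sqrt N$ | $O(1)$ |

## 2 RELATED WORK

**Exact evaluation.** Optimal rules are known for $k$-out-of-$n$ systems with one query per item (Salloum and Breuer, 1984). Score classification allows several thresholds and has multiplicative guarantees (Gkenosis et al., 2018; Plank and Schewior, 2024). Such guarantees do not resolve a saving of order $\sqrt N$ inside a fee of order $N$. Items with several paid inspection stages appear in selection problems (Gupta et al., 2019; Chawla et al., 2024).

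**Additive prices for a batch.** To our knowledge, (1) is the only earlier additive description in the present model. From that paper we take the model, the net columns, the local bounds, component-excluding prices, the untouched reserve and endpoint repair. It also uses a finite-supply program, for repeated types, as a learning comparator. The curvature bound, the multiscale plan and the search for a reserve are new here.

**Allocation under budgets.** Correcting past noise with later decisions is standard (Jasin, 2014). Bounded regret against hindsight is known for finitely many types, although the gap to a degenerate linear relaxation can have square-root order (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020). Continuous rewards or prices create logarithmic gaps (Lueker, 1998; Wang and Wang, 2022). Our examples carry these two mechanisms into exact evaluation. Zhang (2026) averages cutoffs across kinks, an idea related to our price smoothing. In those models the budget is given. Here it depends on a count that is learned by using up the items.

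## 3 PROBLEM SETUP

We use the model of Anonymous (2026, Section 3).

**Evidence and certificates.** Component $g$ has a hidden mechanism with finite support and a known positive law. It determines an integer $X_g\in[0,h]$, a required local action and all responses on $g$. Mechanisms are independent. Each query concerns one component and has a positive fee. Its legality depends only on that component's history.

Let $l_g,u_g$ be the extreme values of $X_g$ compatible with the purchased responses. Put $K=\sum X_g$, $L=\sum l_g$ and $U=\sum u_g$. A finite nonempty set of thresholds cuts the integers into cells $[a,b]$, two of them unbounded. A policy is *exact* if it stops only when all actions are known and $[L,U]$ lies in one cell. Given a stopped transcript, the mechanisms remain independent, each conditioned on its own responses (Anonymous, 2026, Appendix A.1).

**Fees.** Let $v_g(\mathfrak h)$ be the least expected fee for determining the action and $X_g$ from history $\mathfrak h$. Write $v_g$ for its initial value and $V_0=\sum v_g$. The least expected fee of an exact policy is $C_N^*$.

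**Scales.** Assign a real $x$ to the cell $[a,b]$ containing $\lfloor x\rfloor$, and define

$$c(x)=(x-a,\;b-x),\quad d(x)=\big(\min_s c_s(x)\big)_+,\quad m(x)=1+d(x),\quad r(x)=\sqrt{m(x)}.$$

The coordinates are indexed by the sides $s\in\{+,-\}$. In an unbounded cell, the infinite side is deleted from every vector. The function $d$ is 1-Lipschitz. Put

$$\mu=\mathbb EK,\qquad\sigma^2=\operatorname{Var}K,\qquad\tau=1+\sigma+d(\mu),\qquad\vartheta=\tau/(1+\sigma).$$

The *critical regime* is $\sigma\asymp\sqrt N$ and $d(\mu)=O(\sqrt N)$. There $\vartheta=O(1)$. The norm $|\cdot|$ is the $\ell_1$ norm.

## 4 PRICING THE ITEMS ACTUALLY PRESENT

Set $b_g^+=\mathbb E[X_g\mid\mathfrak h]-l_g$ and $b_g^-=u_g-\mathbb E[X_g\mid\mathfrak h]$. A local policy $\pi$ stops with the action known. Its *column* consists of its exposures $B_\pi^\pm=\mathbb Eb_g^\pm$ at stopping and its gain $G_\pi$, which is $v_g$ minus its expected fee.

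Each component has its own finite *menu*. This contains an optimal full routine, whose column is zero, and some policies of positive gain. We assume:

- **(E)** Every nonzero menu column has $B^\pm_\pi\ge\beta>0$.
- **(R)** $v_g(\mathfrak h)\le\chi\, b_g^\pm(\mathfrak h)$ whenever the action is known.
- **(C)** Every legal local policy is dominated by a mixture of menu policies, with no less gain and no more exposure.

Conditions (E) and (R) are the exposure and completion bounds behind (1), here applied to each component. Condition (C) holds if the menu lists all deterministic policies of positive gain. Unless stated otherwise, $C$ and $\epsilon$ denote positive constants depending only on $h,\beta,\chi$.

An *allocation* $z=(z_g)$ gives each component one menu mixture. Its total column is $(B(z),G(z))$. For $c\ge0$ define

$$H(c)=\max\{G(z):B(z)\le c\},\qquad F(x)=H(c(x)),\qquad S_N=\mathbb EF(K).\tag{2}$$

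Thus $S_N$ averages a linear program with at most two coupling constraints. Its dual form extends $H$ to all real budgets:

$$H(c)=\min_{0\le\lambda_s\le\chi}\Big\{\lambda\cdot c+\sum_g\phi_g(\lambda)\Big\},\qquad\phi_g(\lambda)=\max_{\pi\text{ in the menu of }g}(G_\pi-\lambda\cdot B_\pi).\tag{3}$$

At count $x$, an optimal allocation uses $O(m(x))$ components, so its exposures fluctuate by $O(r(x))$. We measure how much $H$ bends on that scale and larger ones:

$$\omega(c,t)=\max_{|v|\le t}\{2H(c)-H(c+v)-H(c-v)\},\qquad r_i(x)=2^ir(x),$$

$$\omega_i(x)=\omega(c(x),r_i(x)),\qquad\kappa(x)=1+\sum_{i\ge0}4^{-i}\omega_i(x).$$

## 5 FROM CURVATURE TO BATCH COST

Write $\mathcal E_N=|C_N^*-(V_0-S_N)|$ for the prediction error.

**Theorem 1 (Cost of a heterogeneous batch).** *Under (E), (R) and (C), every threshold family satisfies*

$$\mathcal E_N\le C\,\mathbb E\kappa(K).$$

*In particular:*

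*(a) $\mathcal E_N\le C\sqrt\tau$.*

*(b) For one threshold, $\mathcal E_N\le C\vartheta\log(2\tau)$.*

*(c) For two thresholds with $\sigma\asymp\sqrt N$ and $|k_1-\mu|=O(\sqrt N)$, the average of $\mathcal E_N$ over $k_2-k_1\in\{1,\dots,\lceil\sqrt N\rceil\}$ is $O(\log N)$.*

The constant $C$ involves no number of types, menu size, copy count or inverse basis norm. The logarithm disappears when small budget changes affect few components.

**Theorem 2 (Bounded remainder).** *Assume (E), (R) and (C).*

*(a) For one threshold and menus of size at most $Q$, $\mathcal E_N\le CQ\vartheta$.*

*(b) Fix a finite library of positive-gain policies with least exposure $\beta_0$. Suppose each library type has $m_0$ copies whose menus contain its library policies, where*

$$\beta_0m_0\ge8\Big[d(\mu)+2\sigma\sqrt{\log(2+\tau)}+\tfrac43h\log(2+\tau)\Big].\tag{4}$$

*Suppose every $\lambda\ge0$ with $G\le\lambda\cdot B$ on the library has that property on all menus. Then any thresholds satisfy*

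$$\mathcal E_N\le C'(1+\min\{\zeta_N,\vartheta\}),\qquad|S_N-S_{0,N}|\le C',$$

*where $C'$ also depends on the library.*

Condition (4) follows from the supply certificate of Anonymous (2026, equation (10)). Part (b) thus sharpens the geometric loss in that setting. Part (a) has a consequence with no menu hypothesis.

**Corollary 1.** *Suppose every local mechanism has probability at least $p>0$ and every local query path costs at most $C_{\rm loc}$. For one critical threshold and otherwise arbitrary components,*

$$C_N^*=V_0-S_N+O(1).$$

*Proof.* An unresolved history has $b^\pm\ge p$, so (R) holds with $\chi=C_{\rm loc}/p$. A deterministic policy of positive gain sometimes stops unresolved, so (E) holds with $\beta=p$. Its exposures depend only on how its terminal histories partition the at most $1/p$ mechanisms. Keeping a cheapest policy for each partition gives (C) with bounded $Q$. ∎

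The lower bound prices each component from the other components' outcomes, averaging prices over a window of radius $r$ (Appendix B). The upper bound gives each possible count its own reserve of $O(m)$ components. That reserve contains small samples of the optimal allocations at all nearby scales, which supply corrections in every direction. A shrinking-window search locates the right reserve without querying it (Appendix C).

The upper bounds on $C_N^*$ do not use (C), and use (R) only where menu policies stop. They therefore allow an arbitrary exterior with trivial menus, as in (1).

## 6 WHAT THE REMAINDER MUST CONTAIN

**Theorem 3 (Sharpness).** *There are binary batches satisfying (E), (R) and (C), with absolute $\beta$ and $\chi$, for which the following hold when $N$ is large.*

*(a) With one critical threshold and growing menus, $\mathcal E_N\ge\epsilon\log N$.*

*(b) With two critical thresholds, two types and bounded menus, $\mathcal E_N\ge\epsilon N^{1/4}$.*

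*(c) For each integer $n\in[\sqrt N,N/2]$, with one threshold and bounded menus, $\vartheta\asymp n/\sqrt N$ and $\mathcal E_N\ge\epsilon\vartheta-2$.*

Part (b) shows why two thresholds differ from one. Randomness in $K$ moves a single budget away from any given kink of $H$. Two budgets have the fixed sum $b-a$, so they can stay on a kink as $K$ varies. By Theorem 1(c), widths with so large an error are exceptional.

## 7 CONCLUSION AND FUTURE WORK

Pricing each available item once removes the need for repeated types and for a supply condition. What remains is a curvature error, whose worst-case critical orders we have determined.

Three limits remain. Our lower bound assumes the local bounds for every component, whereas (1) can charge an irregular exterior through $\mathfrak D_N$. The best dependence on $Q$ in Theorem 2(a) lies between $\log Q$ and $Q$. Finally, we treat known laws and query fees only, leaving learning and planning time open.

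## A THE ALLOCATION VALUE

### A.1 Duality and sparsity

A local policy followed by optimal completion is a full evaluation. Hence

$$G_\pi\le\mathbb Ev_g(\mathfrak h_\pi)\le\chi B^s_\pi\qquad(s=+,-).\tag{5}$$

By linear-programming duality, (3) equals $\max_z\{G(z)-\chi|(B(z)-c)_+|\}$. We call maximizers *optimal allocations* and minimizers in (3) *optimal prices*.

If a coordinate of $c$ is nonpositive, (5) shows that full evaluation is optimal. If $c\ge0$, mix an optimum with full evaluation until $B\le c$. By (5), the gain lost is at most the penalty removed. Thus (2) and (3) agree.

A vertex of (2) randomizes at most two components. So for every $c$, some optimum departs from full evaluation on at most $(\min_sc_s)_+/\beta+2$ components. We call these components its *support*.

Fix an optimal price $\lambda$ at $c$, and put

$$\gamma_g(z_g)=\phi_g(\lambda)-G(z_g)+\lambda\cdot B(z_g)\ge0,\qquad\psi(w)=\chi|w_+|-\lambda\cdot w\in[0,\chi|w|].$$

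The function $\psi$ is sublinear. For all $z$ and $v$,

$$G(z)-\chi|(B(z)-c-v)_+|=H(c)+\lambda\cdot v-\sum_g\gamma_g(z_g)-\psi(B(z)-c-v).\tag{6}$$

At $v=0$, an optimum makes all subtracted terms vanish. If $c\ge0$, a feasible optimum puts total mass at most $\min_sc_s/\beta$ on nonzero columns. Consequently

$$\#\{g:\phi_g(\lambda)>0\}\le\min_sc_s/\beta,\qquad\lambda_{s'}>0\ \Rightarrow\ c_{s'}\le h\min_sc_s/\beta.\tag{7}$$

### A.2 Curvature

**Lemma A.** *Let $\lambda,\lambda'$ be optimal prices at $c,c'$.*

1. $0\le H(c)+\lambda\cdot v-H(c+v)\le\omega(c,|v|)\le2\chi|v|$.
2. $\omega(c',t)\le2\omega(c,t+|c-c'|)$.
3. *If $|c-c'|\le t$, then $t\|\lambda-\lambda'\|_\infty\le\omega(c,2t)$.*

*Proof.* The function $D(v)=H(c)+\lambda\cdot v-H(c+v)$ is convex and nonnegative. The second difference at $c$ is $D(v)+D(-v)$, and $H$ is $\chi$-Lipschitz. This gives 1.

With $u=c'-c$, the second difference at $c'$ is $D(u+v)+D(u-v)-2D(u)$. This gives 2.

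Finally, $\lambda-\lambda'$ is a subgradient of $D$ at $u$, so $(\lambda-\lambda')\cdot v\le D(u+v)$. Maximize over $|v|\le t$. ∎

For real $x,x'$ put $t=|x-x'|/r(x)$. Since $|r(x)^2-r(x')^2|\le t\,r(x)$ and $r\ge1$,

$$(1+t)^{-1}\le r(x')/r(x)\le1+t.\tag{8}$$

Call $f\ge1$ *tempered* if $f(x')\le C(1+t)^6f(x)$ for all $x,x'$. By (8), this also gives $f(x)\le C(1+t)^{12}f(x')$. Two observations verify the property.

- **Same cell.** Choose $k$ with $3(1+t)\le2^k<6(1+t)$. Then $r_i(x')+|c(x)-c(x')|\le r_{i+k}(x)$, so $\omega_i(x')\le2\omega_{i+k}(x)$.
- **Different cells.** Here $d(x')\le|x-x'|$. Thus $r(x')^2\le1+t(1+t)r(x')$, and $r(x')\le(1+t)^2$.

Since $\kappa\le Cr$ by Lemma A, $\kappa$ is tempered.

## B THE COST LOWER BOUND

**Lemma B.** $V_0-C_N^*\le S_N+C\,\mathbb E[1+\omega_3(K)]$.

*Proof.* Fix an exact policy and its private randomness. At termination put $D_g=(X_g-l_g,\,u_g-X_g)\ge0$. Exactness gives $\sum_gD_g\le c(K)$ on every path.

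*Projection.* Freeze all mechanisms except that of $g$. This fixes $K_g=K-X_g$ and induces a legal local policy. By (5), its gain is at most the conditional mean of $v_g(\mathfrak h_g)$. By (C), it is also at most the conditional mean of $\phi_g(\lambda)+\lambda\cdot D_g$, for any $\lambda\ge0$ chosen from the frozen data.

Let $d_*=4h^2+8$. When $d(x)\ge d_*$, let $q_x$ be uniform on $[x-r(x),x+r(x)]$. This interval lies inside the cell of $x$. Choose optimal prices $\lambda(y)$ at $c(y)$ measurably, and put

$$\Psi_g(y)=\phi_g(\lambda(y))+\lambda(y)\cdot D_g\ge0.$$

The saving is at most

$$\mathbb E\sum_g\mathbf 1\{d(K_g)<d_*\}\,v_g(\mathfrak h_g)+\mathbb E\sum_g\mathbf 1\{d(K_g)\ge d_*\}\int\Psi_g\,dq_{K_g}.\tag{9}$$

*The first sum.* For a finite side $s$ of the certified cell, let $E_g^s$ be the event that its budget, evaluated at $K_g$, is below $d_*+2h$. If $d(K_g)<d_*$, one of these events occurs. On $E_g^s$ we have $c_s(K)<d_*+3h$.

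The transcript and the other mechanisms determine $E_g^s$. Given them, $D_g^s$ has mean $b_g^s$. By (R), the first term of (9) is therefore at most

$$\chi\sum_s\mathbb E\sum_g\mathbf 1_{E_g^s}D_g^s\le2\chi(d_*+3h).$$

*The second sum.* Every $y$ that occurs lies in the cell of $K$, so

$$\sum_g\Psi_g(y)\le H(c(y))+\lambda(y)\cdot(c(K)-c(y)).\tag{10}$$

If $d(K)<d_*+h$, the right side is bounded, because $H(c(y))\le\chi d(y)$. There are at most $h+1$ values of $K_g$, so the whole sum is bounded.

Otherwise all indicators equal one. Write $r=r(K)$. Every relevant $y$ has $|y-K|\le2r$, so Lemma A gives $\|\lambda(y)-\lambda(K)\|_\infty\le\omega_3(K)/(4r)$. By concavity, (10) is then at most $F(K)+\omega_3(K)$. This bounds $\sum_g\int\Psi_g\,dq_K$.

It remains to replace $q_K$ by $q_{K_g}$. By (7), only $O(r^2)$ functions $\phi_g$ are nonzero at $\lambda(y)$ or $\lambda(K)$. Also, any side priced by either vector has $c_s(K)=O(r^2)$. Hence

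$$\sum_g|\Psi_g(y)-\Psi_g(K)|\le Cr^2\|\lambda(y)-\lambda(K)\|_\infty\le Cr\,\omega_3(K).$$

For $0\le j\le h$, the signed measure $q_{K-j}-q_K$ has mass zero and variation at most $C/r$. The replacement thus costs at most

$$\sum_{j=0}^h\int\sum_g|\Psi_g(y)-\Psi_g(K)|\;|q_{K-j}-q_K|(dy)\le C\omega_3(K).\qquad∎$$

## C EXECUTING THE ALLOCATION

A *plan* on a set $R$ of untouched components visits each once. It chooses a menu mixture before querying that component. The observed vector $Y_g=(\mathbb EX_g-l_g,\,u_g-\mathbb EX_g)$ has conditional mean $B(z_g)$. The plan's *value* at budget $c$ is

$$\mathbb E\Big[\sum_{g\in R}G(z_g)-\chi\Big|\Big(\sum_{g\in R}Y_g-c\Big)_+\Big|\Big].$$

Suppose everything outside $R$ has been fully evaluated, giving posterior count mean $M$. For any cell $[a,b]$ and $c=(M-a,b-M)$, we have $\sum Y_g-c=(a-L,U-b)$.

After the plan, complete unresolved components while $L<a$, and then while $U>b$. By (R), each completion costs in expectation at most $\chi$ times the expected endpoint movement. Each side overshoots by at most $h$. At the end, either $[L,U]\subseteq[a,b]$ or $K$ is known. This is the repair of Anonymous (2026, Lemma B). Thus a plan yields an exact policy whose saving is at least the plan's expected value minus $2\chi h$.

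In the next two lemmas, $c$ is a budget with optimal price $\lambda$, $m\ge1$, and $r_i=2^i\sqrt m$. Constants may depend on a sparsity bound $A$. Say that $R$ *serves $(c,m)$ with loss $f$* if $|R|\le Cm$ and, for every $v$, some plan on $R$ has value at $c+v$ at least

$$H(c)+\lambda\cdot v-Cf\,(1+|v|/\sqrt m)^4.\tag{11}$$

### C.1 A reserve with corrections at every scale

**Lemma C.** *Suppose every budget within distance $m$ of $c$ has an optimum with support at most $Am$. Then some $R$ serves $(c,m)$ with loss $1+\sum_i4^{-i}\omega(c,r_i)$. If there are at most $Am$ components in all, $R$ may contain all of them.*

*Proof. Moves.* Let $z^0$ be a sparse optimum at $c$, and $w^0=B(z^0)-c$. For a level $i\ge0$ and a signed coordinate vector $e$, let $z^{ie}$ be a sparse optimum at $c+r_ie$ if $r_i\le m$. Otherwise let $z^{ie}=z^0$. Put $w^{ie}=B(z^{ie})-c-r_ie$. By (6) and Lemma A,

$$\sum_g\gamma_g(z_g^{ie})+\psi(w^{ie})\le\bar\omega_i,$$

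where $\bar\omega_i=\omega(c,r_i)$ for $r_i\le m$ and $\bar\omega_i=\chi r_i$ otherwise. The latter levels add at most $2\chi$ to $\sum4^{-i}\bar\omega_i$.

*Labels.* Let $J$ be least with $4^J>m$. Put $m_j=4^{-j}m$, so that $m_j\ge1/4$ for $j\le J$. Independently give each component at most one label $\alpha=(j,i,e)$, with $1\le j\le J$ and $i\ge j$, using probabilities

$$p_\alpha=\tfrac15\,4^{-j}\,2^{-(i-j)/2}.$$

These sum to less than one. Let $P_\alpha$ contain the components labelled $\alpha$ with $z_g^{ie}\ne z_g^0$. Define the displacement and cost of this group by

$$V_\alpha=\sum_{g\in P_\alpha}[B(z^{ie}_g)-B(z_g^0)]-p_\alpha(w^{ie}-w^0),\qquad W_\alpha=\sum_{g\in P_\alpha}\gamma_g(z_g^{ie})+p_\alpha\psi(w^{ie}).$$

Then

$$\mathbb EV_\alpha=p_\alpha r_ie,\qquad p_\alpha r_i=\tfrac152^{(i-j)/2}\sqrt{m_j},\qquad\mathbb EW_\alpha\le p_\alpha\bar\omega_i.$$

Call $(j,i)$ *good* if $|V_\alpha-p_\alpha r_ie|\le p_\alpha r_i/2$ for every $e$. In that case $\max_eu\cdot V_\alpha\ge\|u\|_\infty p_\alpha r_i/2$ for all $u$. The convex hull of these vectors therefore contains the ball of radius $p_\alpha r_i/2$. Every level with $r_i>m$ is good.

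*The plan.* For $j\ge1$, epoch $j$ consists of the $n_j$ components in the groups $P_{(j,i,e)}$. Epoch 0 consists of the rest of the support of $z^0$. For the last assertion of the lemma, it consists of all remaining components. Its size is at most $n_0:=Am$. Let $R$ be the union of the epochs.

Write $\xi_j$ for the sum of $Y_g-B(z_g)$ over epoch $j$. Run epoch 0 under $z^0$. In epoch $j\ge1$, set

$$\eta_j=v\,\mathbf 1\{j=1\}-\xi_{j-1}.$$

Take the least good level $i\ge j$ whose ball contains $\eta_j$. One exists because the radii tend to infinity. Write $\eta_j=\sum_e\theta_\alpha V_\alpha$ as a convex combination, and set $\theta_\alpha=0$ at the other levels. Run each $g\in P_\alpha$ under $(1-\theta_\alpha)z_g^0+\theta_\alpha z_g^{ie}$.

The noise telescopes:

$$\sum_{g\in R}Y_g-c-v=w^0+\sum_\alpha\theta_\alpha p_\alpha(w^{ie}-w^0)+\xi_J.$$

The terms before $\xi_J$ form a convex combination of $w^0$ and the $w^{ie}$. Also $\psi(w^0)=0$ and $\gamma_g(z_g^0)=0$. Identity (6) holds in expectation with $\sum Y_g$ in place of $B(z)$. Given the labels, the value thus falls below $H(c)+\lambda\cdot v$ by at most

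$$\sum_\alpha W_\alpha\,\mathbb E\theta_\alpha+C\sqrt{n_J}.$$

*Choosing the labels.* Define

$$\Theta_{ji}=\mathbf 1\{i=j\text{ or }(j,i-1)\text{ is not good}\}+4^{j-i}(1+n_{j-1}^2/m_j^2).$$

Given the labels, $\mathbb E|\xi_{j-1}|^4\le Cn_{j-1}^2$. If level $i>j$ is used although level $i-1$ is good, then $|\eta_j|>\epsilon2^{(i-j)/2}\sqrt{m_j}$. Markov's inequality gives

$$\mathbb E\theta_\alpha\le C(1+|v|/\sqrt m)^4\,\Theta_{ji}.$$

It therefore suffices to bound $\mathcal W=\sum_\alpha W_\alpha\Theta_{ji}+\sqrt{n_J}$, which does not depend on $v$.

Each move changes at most $2Am$ components. Fourth and second moments of independent bounded sums give

$$\mathbb E|V_\alpha-p_\alpha r_ie|^4\le Cm_j^2,\qquad\mathbb En_{j-1}^2\le Cm_j^2.$$

These bounds persist after conditioning on any one component's label, since this changes one bounded term. Hence $\Theta_{ji}$ has mean at most $C4^{j-i}$, with or without that conditioning. Expanding $W_\alpha$ term by term yields

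$$\mathbb E\mathcal W\le C+C\sum_{j\le i}4^{-i}2^{-(i-j)/2}\bar\omega_i\le C\Big(1+\sum_i4^{-i}\omega(c,r_i)\Big).$$

Also $\mathbb E|R|\le Cm$. Some labelling makes both $\mathcal W$ and $|R|$ at most three times their means. Fix it. ∎

### C.2 Postponing the components whose policy may change

**Lemma D.** *Suppose optima $z(c')$, for $|c'-c|\le m$, are all supported in one set $R$ with $|R|\le Am$. For $r_i\le m$, let $P_i$ contain the components on which $z(\cdot)$ varies within distance $r_i$ of $c$. Then $R$ serves $(c,m)$ with loss*

$$1+\sum_{r_i\le m}16^{-i}\big[\omega(c,r_i)+|P_i|/r_i\big].$$

*Proof.* Let $I$ be the last level with $r_I\le m$, so $r_I>m/2$. If $m<64h^2$ or $|v|>r_I/2$, run $z(c)$. The loss is $O(|v|+\sqrt m)$, which in both cases is at most $C(1+|v|/\sqrt m)^2$.

Otherwise put $P_{I+1}=R$. For $i=I,\dots,0$, run the components of $P_{i+1}\setminus P_i$ one at a time under $z(c)$. Track

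$$\eta=v-\sum_{g\text{ run}}[Y_g-B(z_g(c))].$$

Halt when $|\eta|>r_i/4$, checking at the start of each level and after each component. Also halt when level 0 ends.

At the halting level $i$, we have $|\eta|\le r_i/2$, and the untouched set $P$ satisfies $P_i\subseteq P\subseteq P_{i+1}$. Optional stopping gives $\mathbb E\eta=v$. By Doob's fourth-moment inequality, halting at level $i$ has probability at most $C16^{-i}(1+|v|/\sqrt m)^4$.

Let $H_P$ be the value function of $P$ alone, and $c_P=c-\sum_{g\notin P}B(z_g(c))$. The remaining budget is $c_P+\eta$. For $|u|\le r_i$, the optimum $z(c+u)$ agrees with $z(c)$ outside $P$. Therefore

$$H_P(c_P+u)=H(c+u)-\sum_{g\notin P}G(z_g(c)).$$

Apply Lemma C to all of $P$, with center $c_P+\eta$, size parameter $|P|+1$ and zero offset. By Lemma A, radii up to $r_i/2$ contribute at most $C\omega(c,r_i)$. Larger radii contribute at most $C(|P|+1)/r_i$.

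Since $H(c+\eta)\ge H(c)+\lambda\cdot\eta-\omega(c,r_i)$, the total value is at least

$$H(c)+\lambda\cdot v-C\,\mathbb E\big[1+\omega(c,r_i)+|P_{i+1}|/r_i\big].$$

Sum over halting levels, using $|P_{I+1}|/r_I\le2A$. ∎

### C.3 Finding the reserve

**Lemma E.** *Let $f$ be tempered. Suppose that for every $y\ge0$, a set $R_y$ serves $(c(y),m(y))$ with loss $f(y)$. Then $V_0-C_N^*\ge S_N-C\,\mathbb Ef(K)$.*

*Proof. A grid.* Put $y_0=0$ and $y_{i+1}=y_i+r(y_i)$. For $x\ge0$, let $y(x)$ be the last grid point not above $x$. Since $r$ is $\tfrac12$-Lipschitz, $r(x)/r(y(x))\in[\tfrac12,\tfrac32]$.

For an interval $I$, let $R(I)$ be the union of $R_{y(x)}$ over nonnegative $x\in I$, and let $\bar r=\max_Ir$. Summing the squared lengths of the grid intervals that meet $I$ gives

$$|R(I)|\le C\bar r\,(|I|+\bar r).\tag{12}$$

*The search.* Start with $x_0=\mu$ and $\rho_0>\max\{2Nh,r(\mu)\}$. At stage $j$, let $\rho_j=2^{-j}\rho_0$ and $I_j=[x_j-\rho_j,x_j+\rho_j]$.

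1. If $\rho_j\le r(x_j)$, stop.
2. Fully evaluate all untouched components outside $R(I_j)$. Let $x_{j+1}$ be the new posterior mean of $K$.
3. If $|x_{j+1}-x_j|>\rho_j/2$, stop. Otherwise begin stage $j+1$.

Let $T\ge1$ be the stopping stage and $y=y(x_T)$. The intervals are nested, so $R_y$ is untouched. Evaluate everything outside it, obtaining posterior mean $M$. For the cell $[a,b]$ of $y$, put $c^y(x)=(x-a,b-x)$. Run the plan at budget $c^y(M)$, and then repair.

*The loss.* In (11), $H(c)+\lambda\cdot v\ge H(c+v)$. Conditional Jensen, applied to the concave $H$ and the convex fourth power, lets us replace $M$ by $K$. The saving is thus at least

$$\mathbb E\big[H(c^y(K))-Cf(y)(1+|K-y|/r(y))^4\big].$$

Let $\delta$ be the distance from $K$ to $[a,b]$. If $\delta=0$, then $F(K)=H(c^y(K))$. Otherwise $F(K)\le\chi\delta$ and $H(c^y(K))=-\chi\delta$. Moreover,

$$\delta\le2+(|K-y|-m(y))_+\le2+|K-y|^2/m(y).$$

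Put $Z_j=1+|K-x_j|/r(x_j)$. Since $f$ is tempered, the saving is at least $S_N-C\,\mathbb E[f(K)Z_T^{16}]$.

*Summing over stages.* Fix $j\ge1$, work on $\{T\ge j\}$, and write $\mathbb E_j,\Pr_j$ for conditioning on the start of stage $j$. Put $\ell_j=\rho_j/r(x_j)$. The previous stage did not stop, so $r(x_j)\le r(x_{j-1})+\rho_j/2\le5\rho_j/2$. Hence $\ell_j\ge2/5$.

The untouched set is $R(I_{j-1})$, and $I_{j-1}$ lies within $3\rho_j$ of $x_j$. By (12), this set has at most $Cm(x_j)\ell_j^{3/2}$ members. Hoeffding's inequality gives, for each fixed $p\ge1$,

$$\mathbb E_jZ_j^p\le C_p\ell_j^p,\qquad\Pr\nolimits_j(T=j)\le Ce^{-\epsilon\sqrt{\ell_j}}.$$

The second bound is trivial when $\ell_j\le1$. Now use $\epsilon Z_j^{-12}\le f(K)/f(x_j)\le CZ_j^6$, with Cauchy–Schwarz for the first step below and Jensen for the second:

$$\mathbb E_j[f(K)Z_j^{16}\mathbf 1\{T=j\}]\le Cf(x_j)\,\ell_j^{22}e^{-\epsilon\sqrt{\ell_j}/2}\le C\ell_j^{-1}\,\mathbb E_jf(K).$$

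Thus $\mathbb E[f(K)Z_T^{16}]\le C\,\mathbb E[f(K)\sum_{j=1}^T\ell_j^{-1}]$.

Finally, $|x_j-x_T|\le\rho_j$ implies $\ell_j^{-1}\le r(x_T)/\rho_j+\rho_j^{-1/2}$. Both series are geometric, and $\rho_T\ge\tfrac25r(x_T)\ge\tfrac25$. The sum is bounded on every path. ∎

## D AVERAGING OVER THE COUNT

### D.1 Two counting facts

A sum of independent integers in $[0,h]$, with standard deviation $\sigma$, has point masses at most $C/(1+\sigma)$ (Anonymous, 2026, equation (63)). Split $K$ into two independent sums with variances within $h^2/4$ of $\sigma^2/2$. If $K=x$, one of them deviates from its mean by at least $|x-\mu|/2$. Apply Chebyshev's inequality to that sum and the point-mass bound to the other:

$$\Pr(K=x)\le\frac{C}{1+\sigma}\Big(1+\frac{|x-\mu|}{1+\sigma}\Big)^{-2}\le\frac{C}{1+\sigma}\Big(1+\frac{d(x)}\tau\Big)^{-2}.\tag{13}$$

Call level $i$ *short* at $x$ if $r_i(x)\le d(x)/2$. The other levels contribute at most $\sum2\chi m/r_i\le12\chi$ to $\kappa(x)$.

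For a real $\xi$, let $\mathcal N_i(\xi)$ contain the integers $x$ at which $i$ is short and $|x-\xi|\le\frac43r_i(x)$. These lie in the cell of $\xi$ and satisfy $d(\xi)/d(x)\in[\frac13,\frac53]$. There are $O(r_i(\xi))$ of them, so

$$\sum_{x\in\mathcal N_i(\xi)}\frac1{r_i(x)}\le C.\tag{14}$$

Only $O(\log(2m(\xi)))$ levels have $\mathcal N_i(\xi)$ nonempty.

### D.2 Proof of Theorem 1

Lemma B gives the lower bound on $C_N^*$. The sparsity in Appendix A.1 lets us apply Lemma C at every $y$. Lemma E with $f=\kappa$ then gives the upper bound.

**(a)** Use $\kappa\le C\sqrt m$ and $\mathbb Em(K)\le\tau$.

**(b)** Inside the two unbounded cells, the measure $\nu=-F''$ has total mass at most $2\chi$. At a short level,

$$4^{-i}\omega_i(x)\le\frac{m(x)}{r_i(x)}\,\nu\big([x-r_i(x),x+r_i(x)]\big).$$

Integrate against $\nu$ and apply (13) and (14). For each single level this gives

$$4^{-i}\,\mathbb E\omega_i(K)\le C+C\max_xm(x)\Pr(K=x)\le C\vartheta.\tag{15}$$

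Summing over levels before integrating gives

$$\mathbb E\kappa(K)\le C+C\max_xm(x)\log(2m(x))\Pr(K=x)\le C\vartheta\log(2\tau).$$

**(c)** The unbounded cells are handled as in (b). Put $n=\lceil\sqrt N\rceil$. In the middle cell, rounding radii up to powers of two gives

$$\kappa\le C+Cn\sum_{t\le n,\ t\in\{1,2,4,\dots\}}t^{-2}\omega(c,t).$$

By convexity of $D$ in Lemma A, $\omega(c,t)$ is at most twice the sum of the two axial second differences at distance $t$. Along an axial lattice line, the corresponding difference sums to at most $\chi t(2t+1)$. Hence $\sum_{c\in\{0,\dots,n\}^2}\omega(c,t)\le Cnt^2$.

The vector $c$ determines both $K$ and $k_2$, so each value has probability $O(n^{-2})$ when $k_2$ is uniform. Each of the $O(\log N)$ radii contributes $O(1)$. ∎

### D.3 Proof of Theorem 2(a)

Fix one side. For each component, take the increasing part of the upper concave envelope of its menu points $(B^s,G)$. It has at most $Q$ segments, and the first has horizontal length at least $\beta$.

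Lay all components' segments end to end on $[0,\infty)$ in decreasing order of slope. Filling them up to $u$ gives an optimum $z(u)$. At most $u/\beta+1$ components, and $Q(u/\beta+1)$ segments, meet $[0,u]$.

Let $n_i(x)$ count the segments meeting $[c(x)-r_i(x),c(x)+r_i(x)]$. Lemma D applies with loss

$$f(x)=Q+\sum_{i\ge0}16^{-i}\big[\omega_i(x)+n_i(x)/r_i(x)\big].$$

We have $Q\le f\le CQr$. In the same-cell case of Appendix A.2, $n_i(x')\le n_{i+k}(x)$. Thus $f$ is tempered, with a constant independent of $Q$. Lemmas B and E give $\mathcal E_N\le C\,\mathbb Ef(K)$.

By (15), the curvature terms contribute at most $C\vartheta$. At a level that is not short, $n_i/r_i\le CQ$. At a short level, $n_i$ is at most one plus the number of right endpoints of segments in the window.

By (13) and (14), an endpoint at position $u$ contributes at most $C(1+\sigma)^{-1}(1+u/\tau)^{-2}$ to the expectation at each level. At most $Q(u/\beta+1)$ endpoints lie in $[0,u]$. Integration by parts bounds their total by $CQ\tau/(1+\sigma)$. Summing the weights $16^{-i}$ proves the claim. ∎

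### D.4 Proof of Theorem 2(b)

Constants here may depend on the library. Let $\mathcal V_0$ be its unlimited-supply value, so that $S_{0,N}=\mathbb E\mathcal V_0(c(K))$. The price hypothesis gives $H\le\mathcal V_0$ for $c\ge0$. Equality holds when $\min_sc_s\le\beta_0m_0$, since an unlimited-supply optimum then fits.

The function $\mathcal V_0$ is linear on finitely many sectors. Choose optimal policy masses on the bounding rays and interpolate linearly. This gives a Lipschitz selection of optima, which we extend through $c\mapsto c_+$.

For each type, lay its policy masses end to end on $[0,m_0]$, followed by full evaluation. Give copy $g$ the mixture on $[g-1,g]$. Over a ball of radius $r_i\ge1$, each cut point moves by $O(r_i)$, so only $O(r_i)$ copies vary. Put

$$f(x)=1+\sum_i16^{-i}\omega_i(x)+\frac{(4m(x)-\beta_0m_0)_+}{r(x)}.$$

This is tempered by Appendix A.2. Where $2m\le\beta_0m_0$, Lemma D supplies loss $f$. Elsewhere $f\ge2r\ge\epsilon\kappa$, so Lemma C does. Hence $\mathcal E_N\le C\,\mathbb Ef(K)$.

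Put $t=\beta_0m_0/4-d(\mu)$. Bernstein's inequality and (4) give $\Pr(|K-\mu|>t)\le2(2+\tau)^{-2}$. By Cauchy–Schwarz,

$$\mathbb E(4m(K)-\beta_0m_0)_+\le4+4\sigma\sqrt{\Pr(|K-\mu|>t)}\le C.$$

This bounds the last term of $f$, the contribution of counts with $2m>\beta_0m_0$, and $S_{0,N}-S_N$.

At the remaining counts, a short level has $\omega_i(x)=0$ unless the cell is bounded and the ball meets an interior bounding ray. Suppose it does so at $c(x)+v$. That ray contains $c(\xi)$ for a point $\xi$ of the cell, and

$$|\xi-x|=\frac{|c_-v_+-c_+v_-|}{b-a+v_++v_-}\le\tfrac43r_i(x),$$

where $c_\pm,v_\pm$ denote coordinates. Each cell has boundedly many such $\xi$. By (14),

$$\mathbb Ef(K)\le C+C\sum_{I\text{ bounded cell}}\ \max_{x\in I}d(x)\Pr(K=x).$$

The last sum is at most $w_\Gamma$ and at most $\mathfrak p_NH_\Gamma$. It is also at most $C\vartheta$. Indeed, a cell containing $\mu$ contributes at most $C\vartheta$ by (13). In any other cell, the interval of length $d(x)$ from $x$ toward $\mu$ stays in that cell. Its term is thus at most the integral over the cell of the first envelope in (13). That envelope has bounded integral on $\mathbb R$. ∎

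## E PROOF OF THE SHARPNESS THEOREM

Every $X_g$ is a fair bit. There are $n$ special components and $N-n$ background components, the latter each having one result query of fee $1/N$. Let $O$ be the background sum and $M=O+n/2$.

Let $F^\circ$ use only the special menus, and let $\Delta(O)$ be the optimal saving on the special components when $O$ is given. The background fees total at most one. Hence

$$\big|(V_0-C_N^*-S_N)-\mathbb E[\Delta(O)-F^\circ(K)]\big|\le2.\tag{16}$$

In (a) and (b), $n$ is the largest multiple of 16 below $\sqrt N$. Each special component has an independent fair action, revealed by any of its *screens*. Exactly one screen may be bought, and it must come first. Afterwards, the result can be read for fee one.

### E.1 One threshold

There is a screen for each $p\in[\frac18,\frac38]\cap n^{-1}\mathbb Z$, with fee $p^2$. If $X_g=1$, it certifies this with probability $2p$. Otherwise it is inconclusive. Screening and stopping has column $(\frac12-p,\frac12,v-p^2)$, where $v=49/64$. These columns give (C), with $\beta=1/8$ and $\chi=5$.

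Take threshold $k=\lceil N/2\rceil$ and put $\bar p=(k-O)/n$. By the central limit theorem, the event $E=\{\bar p\in[\frac3{16},\frac5{16}]\}$ has probability at least $\epsilon$. Fix $O$ in $E$.

If $|K-M|\le n/16$, using screen $\bar p-(K-M)/n$ everywhere is feasible for $F^\circ(K)$. The other event has exponentially small probability. Thus

$$\mathbb E[F^\circ(K)\mid O]\ge nv-n\bar p^2-C.\tag{17}$$

For any exact policy, write its $j$th screen as $\bar p+u_j$. Let $\xi_j$ be that screen's centered certification indicator. The number of certified ones exceeds $k-O$ by $D=\sum_j(u_j+\xi_j)$.

Acceptance requires at least $(-D)_+$ result queries, and rejection has exponentially small probability. Since $\mathbb E\sum u_j=\mathbb ED$ and $2\bar p\in[\frac38,\frac58]$, the expected fee is at least

$$n\bar p^2+\mathbb E\sum_ju_j^2+\tfrac38\mathbb E|D|-C.\tag{18}$$

Let $\Lambda_j$ be the martingale $\sum_{i\le j}\xi_i/(n-i+1)$, stopped on leaving $[-1,1]$. Then $|\Lambda_j|\le2$ and $\mathbb E\Lambda_{j-1}^2\le1/(4(n-j+1))$. It is stopped with probability at most $\pi^2/24<1/2$. Each $\xi_j$ has conditional variance at least $7/64$. With $\mathsf h_n=\sum_{j\le n}1/j$, expansion gives

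$$2\,\mathbb E|D|\ge\mathbb E[\Lambda_nD]\ge\tfrac7{128}\mathsf h_n+\sum_j\mathbb E[\Lambda_{j-1}u_j]\ge\tfrac7{128}\mathsf h_n-\tfrac12\Big(\mathsf h_n\,\mathbb E\sum_ju_j^2\Big)^{1/2}.$$

Hence $\mathbb E\sum u_j^2+\mathbb E|D|\ge\epsilon\log n$. By (17) and (18), on $E$,

$$\Delta(O)\le\mathbb E[F^\circ(K)\mid O]-\epsilon\log n+C.$$

Off $E$, apply Lemma B to the special components with threshold $k-O$. Its error averages to $O(1)$ by (15), whose proof uses only the law of $K$ and the concavity and slope bounds of the value. Now (16) proves (a).

### E.2 Two thresholds

Put $w=n/2$, and take the middle cell $[a,a+w]$ with $a=\lfloor N/2\rfloor-w/2$. There are two screens of fee one, each of which either reveals or erases $X_g$. The first erases a zero with probability $3/4$ and a one with probability $1/4$. The second reverses these probabilities.

The nonzero columns are $(\frac18,\frac38,\frac12)$ and $(\frac38,\frac18,\frac12)$, so $\beta=1/8$ and $\chi=4$. At integers, $F^\circ$ equals $\varphi=\min\{4d,w\}$. Indeed, $G\le4B^s$ and $G\le w$. One column attains the first bound when $d\le w/4$, and a mixture of the two on all $n$ components attains the second otherwise.

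Under any policy, the number $Z$ of erasures is binomial$(2w,\frac12)$, given $O$. The saving is at most the expected number $Z'$ of erased results left unread. We have $Z'\le Z$ and $Z'\le4d(M_T)$, where $M_T$ is the terminal posterior mean. In the middle cell, also $Z'\le w$.

Let $\delta(M)\le d(M)$ be the distance from $M$ to the eight kinks of $\varphi$. Put $e(O)=\mathbb E[(|K-M|-\delta(M))_+\mid O]$. Within distance $\delta(M)$ of $M$, the function $d$ is concave and $\varphi$ is affine. Their Lipschitz bounds and Jensen's inequality give

$$\Delta(O)\le\varphi(M)+8e(O),\qquad\mathbb E[\varphi(K)\mid O]\ge\varphi(M)-8e(O).$$

The variable $M$ is independent of $K-M$ and has point masses $O(N^{-1/2})$. So $\mathbb Ee(O)\le Cn/\sqrt N\le C$.

With probability at least $\epsilon$, we have $M\in[a+w/4,a+3w/4]$. There $\varphi(M)=w$, and $K$ leaves the middle cell with exponentially small probability. Therefore

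$$\Delta(O)\le\mathbb E\min\{Z,w\}+C\le\varphi(M)-\epsilon\sqrt w+C.$$

Averaging and applying (16) proves (b).

### E.3 A distant threshold

Give each special component a known action and one result query of fee one. Take $k=\lfloor(N-n)/2\rfloor$. Then $\vartheta\asymp n/\sqrt N$ and $F^\circ=\min\{2d,n\}$.

If $O$ alone decides the category, then $\Delta(O)=n$. Otherwise, read results until the first certificate. It has no overshoot, so this saves $2\,\mathbb E[d(K)\mid O]$. In both cases, $\Delta(O)\ge\mathbb E[F^\circ(K)\mid O]$.

When $0\le O-k\le\sqrt n$, the difference equals $\mathbb E[(n-2d(K))_+\mid O]$, which is at least $\epsilon\sqrt n$ by the central limit theorem. This event has probability at least $\epsilon\sqrt{n/N}$. Now (16) proves (c). ∎
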